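# A Short Proof of the Query Depth Hierarchy for Membership and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The query depth of a learning algorithm is the number of rounds of parallel queries it uses. Fischlin proved that if one-way functions exist, then for every polynomial $d(n)$ some concept class is exactly learnable in $d(n)+1$ rounds of membership queries, while $d(n)$ rounds of membership and equivalence queries do not even allow weak prediction. We give a short proof of this theorem. It uses one reduction to pseudorandomness where the original uses four. It needs no analysis of collisions and no exceptional keys, and it eliminates equivalence queries by an exact, deterministic simulation.

## 1 Introduction

How much of a learner's interaction with its teacher can be done in parallel? A natural measure is the query depth, the number of rounds needed when each round may contain polynomially many queries. Bshouty and Cleve [5] proved depth lower bounds of order $n/\log n$ for exactly learning certain classes of formulas, and Balcázar et al. [2] did so for finite automata. Fischlin [7, Theorem 10] showed that, if one-way functions exist, every single round matters: for each polynomial $d(n)$, some class is unpredictable in depth $d(n)$ and exactly learnable in depth $d(n)+1$. Unlike round hierarchies for query complexity, such as that of Canonne and Gur [6] for property testing, this separation is computational. In this paper we reprove it under the same assumption and in the same model.

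The only earlier proof we know is Fischlin's. Building on Rivest and Yin [14], he takes a pseudorandom function $F_k$ and hides the key $k$ at the end of the path $0^n, F_k(0^n), F_k(F_k(0^n)),\ldots$ His analysis has four reductions. The first shows that the path rarely meets itself, and the concepts for which it does are redefined. The second shows that the learner cannot skip ahead, by guessing the round, the path position and the query at which it does so. The third turns a predictor into a distinguisher. The fourth shows that sampling in the style of Angluin [1] finds counterexamples to equivalence queries.

We keep the idea of a path that ends in the key, and make three changes.

- The $i$-th secret on the path is read from $F_k(i)$ and has its own level of the domain. Collisions are then harmless, and for a truly random function the secrets are independent.
- In round $r$ our simulation hides the path from level $r$ onwards, so it never needs the key. The distinguisher accepts if the learner predicts correctly *or* names a secret too early. Thus we need not prove separately that the simulation is rarely wrong, and all probability estimates concern a truly random function.
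- The key is stored with the suffix $01$, in a table whose ordinary rows are constant. One row then distinguishes a concept from all others, so an equivalence query can be answered by reading that row.

The general devices behind these changes are known. Chains of secrets, each unlocking the next, have been used to separate security notions for encryption; see Bellare et al. [3] and, for rounds of parallel queries, the backdoor sequences of Matsuda and Matsuura [13]. Comparing two experiments that agree until a bad event occurs is standard [4]. The distinguishing row is a teaching set in the sense of Goldman and Kearns [8]; see Hegedűs [12] for the connection with membership queries. Our contribution is a concept class for which these devices give the whole theorem in a single reduction. The only result we import is the construction of pseudorandom functions from one-way functions, which [7] also takes as given.

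Section 2 fixes the definitions, and Section 3 contains the construction and the proof. We do not revisit the applications to random-self-reductions in [7].

## 2 Preliminaries

We write $\pi_j(y)$ for the $j$-th bit of a string $y$, and juxtaposition for concatenation. Throughout, $d=d(n)$ is a fixed polynomial with nonnegative integer values.

### 2.1 Computational Learning Theory

We use the model of [7]. For each $n$, a *concept class* $\mathcal C$ has a domain $X_n$ of strings of polynomial length, and a concept $c_k:X_n\to\{0,1\}$ for each *name* $k\in\{0,1\}^n$. Let $\mathcal D=(\mathcal D_n)$ be a sequence of distributions on the sets $X_n$ that can be sampled in polynomial time.

A *predictor* $L$ is a probabilistic polynomial-time algorithm that receives $1^n$ and may ask two kinds of questions about a target $c_k$:

- A *membership query* $z\in X_n$ is answered with $c_k(z)$.
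- An *equivalence query* $h\in\{0,1\}^n$ is answered with "yes" if $c_h=c_k$, and otherwise with a counterexample, that is, a point at which $c_h$ and $c_k$ differ.

The queries come in rounds, and all queries of a round are chosen before any of them is answered. The *query depth* is the maximum number of rounds. After the last round, $L$ receives a challenge $z$ drawn from $\mathcal D_n$ and outputs a bit. It *succeeds* if this bit equals $c_k(z)$.

The class is *weakly predictable in depth $d$* with respect to $\mathcal D$ if there are a positive polynomial $p$ and a predictor of depth $d$ that succeeds with probability at least $1/2+1/p(n)$, for all large $n$ and all targets. As usual, the guarantee must hold whichever valid counterexamples are returned. The class is *exactly learnable* if a polynomial-time query algorithm outputs a name of the target, for every $n$ and every target.

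We equip each predictor with a clock, so that its bounds on time and depth hold even when the answers fit no concept. If it is about to exceed a bound, it takes the challenge and outputs $0$. This does not affect runs with correct answers.

### 2.2 Cryptography

A function of $n$ is *negligible* if it is eventually smaller than $1/p(n)$ for every positive polynomial $p$.

**Definition 1** *A family of functions $F_k:\{0,1\}^n\to\{0,1\}^n\times\{0,1\}$, for $n\in\mathbb N$ and $k\in\{0,1\}^n$, is pseudorandom if $F_k(x)$ is computable from $(k,x)$ in polynomial time and, for every probabilistic polynomial-time oracle algorithm $A$, the advantage*

$$\mathsf{Adv}_A(n)=\left|\Pr[A^{F_k}(1^n)=1]-\Pr[A^{f}(1^n)=1]\right|$$

*is negligible. Here $k$ is uniform in $\{0,1\}^n$, and $f$ is uniform among all functions with the same domain and range as $F_k$.*

**Fact 2** ([10, 11]) *If one-way functions exist, then a pseudorandom family exists.*

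Fact 2 is often stated for $n$ output bits, but it holds for every polynomial output length [9, Section 3.6].

## 3 The Query Depth Hierarchy

We first define the class and learn it in depth $d+1$. We then prove the lower bound for membership queries and extend it to equivalence queries.

### 3.1 The Concept Class and the Positive Result

Fix a pseudorandom family and write $F_k(x)=(a_k(x),b_k(x))$, where $a_k(x)$ has $n$ bits and $b_k(x)$ is one bit. The *secrets* of a key $k$ are

$$s_0=0^n,\qquad s_i=a_k(i)\quad(1\le i\le d),\qquad s_{d+1}=k,$$

where the argument $i$ is written with $n$ bits, modulo $2^n$. We write $s_i(k)$ when the key needs to be shown.

A concept is a table with a row of $n+2$ bits for each pair $(i,x)$. Row $(i,s_i)$ holds the next secret followed by $01$. Every other row $(i,x)$ repeats the bit $b_k(x)$. Formally, let

$$X_n=\{0,\ldots,d\}\times\{0,1\}^n\times\{1,\ldots,n+2\},$$

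with triples encoded as strings of a fixed length, and let $\mathcal C$ consist of the concepts

$$c_k(i,x,j)=\begin{cases}\pi_j(s_{i+1}01)&\text{if }x=s_i,\\ b_k(x)&\text{otherwise.}\end{cases}\tag{1}$$

Names have $n$ bits, and $c_k$ can be evaluated in polynomial time given $k$.

Let $\mathcal D$ be any polynomial-time sampleable distribution for which

$$\delta(n)=\max_{y\in\{0,1\}^n}\ \Pr_{(i,x,j)\sim\mathcal D_n}[x=y]$$

is negligible. For example, if $x$ is uniform and $(i,j)$ is chosen in any efficient way, then $\delta(n)=2^{-n}$.

**Lemma 3** *Membership queries in depth $d+1$ suffice to learn $\mathcal C$ exactly.*

**PROOF.** The learner knows $s_0$. In round $r=1,\ldots,d+1$ it queries $(r-1,s_{r-1},j)$ for $j=1,\ldots,n$, and the answers spell out $s_r$. It outputs $s_{d+1}=k$. $\square$

### 3.2 Hardness of Prediction with Membership Queries

**Lemma 4** *Let $L$ be a predictor of depth $d$ that asks only membership queries. If $k$ is uniform in $\{0,1\}^n$, then $L$ succeeds on $c_k$ with probability at most $1/2$ plus a negligible function.*

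**PROOF.** Let $q=q(n)$ be a polynomial bound on the total number of queries, and let $n$ be so large that $d<2^n$.

We define a polynomial-time distinguisher $A$ with an oracle $x\mapsto(a(x),b(x))$. It sets $s_0=0^n$ and $s_i=a(i)$ for $1\le i\le d$, and runs $L$. It answers a query $(i,x,j)$ in round $r$ with

$$\begin{cases}\pi_j(s_{i+1}01)&\text{if }x=s_i\text{ and }i<r,\\ b(x)&\text{otherwise.}\end{cases}\tag{2}$$

In the first case $i+1\le r\le d$, so $A$ never needs $s_{d+1}$. Call the query *early* if $x=s_i$ and $i\ge r$. After the last round, $A$ draws a challenge $(i^*,x^*,j^*)$ from $\mathcal D_n$ and obtains the guess $g$ of $L$. It outputs $1$ exactly when at least one of the following events occurs:

- $E$: some query was early;
- $W$: $x^*\in\{s_0,\ldots,s_d\}$ or $g=b(x^*)$.

*Suppose the oracle is $F_k$.* Fix $k$, the coins of $L$ and the challenge, and assume that with these choices $L$ succeeds in its true run on $c_k$. We claim that $A$ outputs $1$. This is clear if $E$ occurs. Otherwise every answer given by (2) agrees with (1), so the simulated run is the true run, and $g=c_k(i^*,x^*,j^*)$. By (1), either $x^*=s_{i^*}$ or $g=b(x^*)$, so $W$ occurs. This proves the claim, and hence

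$$\Pr[L\text{ succeeds on }c_k]\le\Pr[A^{F_k}(1^n)=1].$$

*Suppose the oracle is a random function.* Now $s_1,\ldots,s_d$ and all the bits $b(x)$ are uniform and mutually independent. By (2) and induction on $r$, the queries of round $r$ are determined by the coins of $L$, the function $b$, and $s_1,\ldots,s_{r-1}$. Conditioned on these data, every $s_i$ with $r\le i\le d$ is still uniform, so each query of round $r$ is early with probability at most $2^{-n}$. Summing over the queries gives

$$\Pr[E]\le q2^{-n}.$$

Next let $S$ consist of $s_0,\ldots,s_d$ and the middle components of all queries. The challenge is independent of $S$, so $x^*\in S$ with probability at most $(q+d+1)\delta(n)$. If $x^*\notin S$, then the bit $b(x^*)$ has played no part in the run that produced $g$. It is therefore still uniform, and $W$ has conditional probability $1/2$. Thus

$$\Pr[W]\le\tfrac12+(q+d+1)\delta(n).$$

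The acceptance probabilities for the two oracles differ by $\mathsf{Adv}_A(n)$, so

$$\Pr[L\text{ succeeds on }c_k]\le\tfrac12+q2^{-n}+(q+d+1)\delta(n)+\mathsf{Adv}_A(n).$$

The last three terms are negligible. $\square$

### 3.3 Hardness of Prediction with Membership and Equivalence Queries

**Lemma 5** *For distinct $h,k\in\{0,1\}^n$, the concepts $c_h$ and $c_k$ differ in row $(d,s_d(h))$.*

**PROOF.** In $c_h$ this row is $h01$. In $c_k$ it is either $k01$ or a constant string, and neither equals $h01$. $\square$

**Theorem 6** (Fischlin [7]) *Assume that one-way functions exist, and let $d(n)$ be a polynomial. Then there are a concept class $\mathcal C$ and a polynomial-time sampleable distribution $\mathcal D$ with the following properties:*

1. *$\mathcal C$ is exactly learnable with membership queries in depth $d(n)+1$.*
2. *With respect to $\mathcal D$, the class $\mathcal C$ is not weakly predictable in depth $d(n)$, even with both membership and equivalence queries.*

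**PROOF.** Take a pseudorandom family from Fact 2, and let $\mathcal C$ and $\mathcal D$ be as in Section 3.1. The first property is Lemma 3.

For the second, let $L$ be a predictor of depth $d$. Replace each equivalence query $h$ by the $n+2$ membership queries for row $(d,s_d(h))$. These are computed from $h$ alone, so they can be asked in the same round. If the row reads $h01$, answer "yes". Otherwise return the first point of the row at which the target differs from $c_h$. By Lemma 5, the answer is always valid.

The resulting predictor has depth $d$, asks only membership queries, and inherits the success guarantee of $L$. Let $p$ be any positive polynomial. By Lemma 4 and averaging over $k$, for every sufficiently large $n$ there is a target on which this predictor succeeds with probability less than $1/2+1/p(n)$. So $L$ does not weakly predict $\mathcal C$. $\square$

The proof also gives the two refinements noted in [7]. It rules out predictors that are required to work only for infinitely many $n$, and it applies to every polynomial-time sampleable distribution with negligible $\delta(n)$.
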